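# A short proof of asymptotic normality of frequency domain quantiles for sinusoid models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2016) estimated the quantiles of a spectral distribution by minimizing a check function weighted by a bare or smoothed periodogram. The main theorem of that paper asserts asymptotic normality of the smoothed estimator for sinusoid models. As printed it is false: its variance can be negative, and it omits the smoothing bias. We give a short, self-contained proof of the corrected theorem. Convexity arguments and functional limit theorems are replaced by one integral, which a variance bound controls. The same proof shows that the bare estimator is also asymptotically normal.

## 1 Introduction

Quantiles can be estimated by minimizing the check function [8], and this idea has entered spectral analysis in several ways [5, 10]. Liu [12] applied it to the spectral distribution itself, for stationary noise with or without added sinusoids. The main result, Theorem 4.2 of [12], says that the estimator based on a smoothed periodogram is asymptotically normal at rate $\sqrt n$. It is the basis of the quantile test proposed there. Theorem 3.2 of [12] claims a non-normal limit for the bare periodogram.

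Neither statement is true as printed; Section 5 gives counterexamples. We therefore prove the main theorem with the correct variance and with the bias taken into account. We keep non-Gaussian and nonlinear noise, any number of sinusoids, and windows whose spectral estimates can be negative. We add continuity of the window at zero and a deterministic condition on the bias. For absolutely continuous windows, and for all our windows when there are no sinusoids, we cover every bandwidth allowed in [12] and determine exactly when the centering used there is valid.

We know of no earlier correct proof, but there are two established routes to such results. The one attempted in [12] expands the objective function by Knight's identity [7] and passes from pointwise limits to minimizers. That step needs convexity, which fails when the spectral estimate takes negative values. The other route inverts a functional central limit theorem for the integrated periodogram [3, 4]. It needs a tightness proof, which here would also have to accommodate the window and the sinusoids.

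We use neither route. The objective function is the integral of its derivative, so the random increment $\Delta_n$ of the derivative need not be uniformly small. It is enough to note that
$$
\Bigl|\int_0^u\Delta_n(s)\,ds\Bigr|\le |u|\int_{-\delta}^{\delta}\frac{|\Delta_n(s)|}{|s|}\,ds\qquad(|u|\le\delta). \tag{1}
$$
A variance bound gives $E|\Delta_n(s)|\le K|s|^{1/2}$, so the last integral has mean $O(\delta^{1/2})$. What remains is a central limit theorem for a single random variable, which we prove directly.

The integral in (1) is that of Dini's test, and controlling paths by an integral of their increments is in the spirit of [6]. The other ingredients are classical. The cumulant method is Brillinger's [2], sample autocovariances of sinusoid models were analyzed by Li, Kedem and Yakowitz [11], and the final completion of the square follows Pollard [13].

Throughout, $K$ denotes constants depending only on the model, the window and $p$. Unless indicated otherwise, $\sum_h$ runs over $h\ge0$. We write $\operatorname{cum}_X(s_1,\dots,s_{r-1})=\operatorname{cum}(X_0,X_{s_1},\dots,X_{s_{r-1}})$. The arrows $\xrightarrow{\mathcal P}$ and $\xrightarrow{\mathcal L}$ stand for convergence in probability and in law.

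## 2 Preliminaries

Let $\{X_t\}$ be a real, zero mean stationary process with summable autocovariances $R_X(h)$ and continuous spectral density $f_X$. We observe
$$
Y_t=\sum_{j=1}^J\mu_{jt}+X_t,\qquad \mu_{jt}=R_j\cos(\nu_jt+\beta_j),\qquad 1\le t\le n,
$$
where $J\ge0$ and the phases $\beta_j$ are constant, or random and independent of $\{X_t\}$. The $\nu_j$ are distinct points of $(0,\pi)$. (With a repeated frequency, or frequency $0$ or $\pi$, the power of the realized signal would depend on the phases.) Put
$$
R_Y(h)=R_X(h)+\tfrac12\sum_jR_j^2\cos h\nu_j .
$$
The corresponding spectral distribution $F_Y$ on $\Lambda=[-\pi,\pi]$ consists of the density $f_X$ and atoms $R_j^2/4$ at $\pm\nu_j$. For $0<p<1$ let
$$
G(\theta)=F_Y(\theta)-pR_Y(0),\qquad \lambda_p=\inf\{\theta:G(\theta)\ge0\}\in(-\pi,\pi).
$$

Let $C_n(h)=n^{-1}\sum_{t=1}^{n-h}Y_tY_{t+h}$ and $\rho_p(x)=x\{p-\mathbf 1(x<0)\}$. Given weights $w_n(h)$ that vanish for $h\ge n$, define
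$$
\hat f(\omega)=\frac1{2\pi}\sum_{|h|<n}w_n(|h|)C_n(|h|)e^{-ih\omega},\qquad
S_n(\theta)=\int_{-\pi}^{\pi}\rho_p(\omega-\theta)\hat f(\omega)\,d\omega .
$$
The estimators are measurable minimizers of $S_n$ over $\Lambda$. The *bare* estimator $\hat\lambda_p$ uses $w_n(h)=1$ for $h<n$. The *smoothed* estimator $\hat\lambda_p^*$ uses $w_n(h)=\phi(h/m)$, with a window $\phi$ and a bandwidth $m<n$.

Differentiation gives
$$
S_n'(\theta)=\sum_hw_n(h)a_h(\theta)C_n(h),\qquad
a_0(\theta)=\frac{\theta+\pi}{2\pi}-p,\quad a_h(\theta)=\frac{\sin h\theta}{\pi h}\quad(h\ge1). \tag{2}
$$
For $\theta,\theta+u\in\Lambda$ we have
$$
|a_h(\theta)|\le\frac K{1+h},\qquad
\Bigl|\int_0^\theta a_h\Bigr|\le\frac K{(1+h)^2},\qquad
\sum_h\{a_h(\theta+u)-a_h(\theta)\}^2\le K|u|. \tag{3}
$$
The last bound holds because each term is at most $K\min\{u^2,(1+h)^{-2}\}$.

The $a_h(\theta)$ are the cosine coefficients of a step function. For $\theta,\omega\in(-\pi,\pi)$ with $\omega\ne\pm\theta$,
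$$
\psi(\theta,\omega):=\tfrac12\{\mathbf 1(\omega\le\theta)+\mathbf 1(-\omega\le\theta)\}-p=\sum_ha_h(\theta)\cos h\omega . \tag{4}
$$
The partial sums are uniformly bounded, like those of $\sum_{h\ge1} h^{-1}\sin hx$. Integrating (4) against $F_Y$ shows that $G(\theta)=\sum_ha_h(\theta)R_Y(h)$ for $\theta\ne\pm\nu_j$, again with bounded partial sums.

## 3 Asymptotic distribution of the bare estimator for stationary processes

The following conditions are Assumptions 1(i) and 4 of [12].

**Assumption 1.** $\{X_t\}$ is strictly stationary with moments of all orders, and $\sum_{s\in\mathbb Z^{r-1}}|\operatorname{cum}_X(s)|<\infty$ for every $r\ge2$.

**Assumption 2.** $\lambda_p\ne\pm\nu_j$ for all $j$, and $f_0:=f_X(\lambda_p)>0$.

By Assumption 2, $G(\lambda_p)=0$ and $G'(\lambda_p)=f_0$. Let
$$
Q_X(\omega_1,\omega_2,\omega_3)=(2\pi)^{-3}\sum_{s\in\mathbb Z^3}\operatorname{cum}_X(s)\,e^{-i(s_1\omega_1+s_2\omega_2+s_3\omega_3)}
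$$
be the fourth order spectral density. With $\psi_p=\psi(\lambda_p,\cdot)$, put
$$
\tau^2=4\pi\int_\Lambda\psi_p^2f_X^2\,d\omega+2\pi\iint_{\Lambda^2}\psi_p(\omega_1)\psi_p(\omega_2)Q_X(\omega_1,\omega_2,-\omega_2)\,d\omega_1d\omega_2 .
$$

**Theorem 3.1.** *Let $J=0$. Under Assumptions 1 and 2, $\sqrt n(\hat\lambda_p-\lambda_p)\xrightarrow{\mathcal L}\mathcal N(0,\tau^2/f_0^2)$.*

This replaces Theorem 3.2 of [12]. The exponential variable in that statement comes from substituting one periodogram ordinate for an average over a band of width $n^{-1/2}$. Such a band contains on the order of $\sqrt n$ Fourier frequencies.

## 4 Hypothesis testing for sinusoid models

We now allow any $J\ge0$.

**Assumption 3.** $m\to\infty$ and $m/n\to0$. The window $\phi$ is even, vanishes outside $[-1,1]$, satisfies $|\phi|\le\phi(0)=1$, and is continuous at $0$.

This is Assumption 3(i)–(iv) of [12] together with continuity at $0$. Part (v) of that assumption is not needed.

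To describe the bias, put $v_n(h)=(1-h/n)w_n(h)$ and define smoothed versions of $G$ and $\psi$:
$$
G_n(\theta)=\sum_hv_n(h)a_h(\theta)R_Y(h),\qquad
\psi_n(\theta,\omega)=\sum_hv_n(h)a_h(\theta)\cos h\omega .
$$
Call a nonrandom sequence $\theta_n\to\lambda_p$ a *centering* if, for every sequence $u_n\to0$ and every $j$,
$$
G_n(\theta_n+u_n)=f_0u_n+o(|u_n|+n^{-1/2}),\qquad \psi_n(\theta_n+u_n,\nu_j)\to\psi_p(\nu_j). \tag{5}
$$

**Theorem 4.1.** *Under Assumptions 1–3, $\hat\lambda_p^*\xrightarrow{\mathcal P}\lambda_p$. For every centering $\theta_n$,*
$$
\sqrt n(\hat\lambda_p^*-\theta_n)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2),\qquad
\sigma^2=f_0^{-2}\Bigl\{\tau^2+4\pi\sum_jR_j^2\,\psi_p(\nu_j)^2f_X(\nu_j)\Bigr\}.
$$

Condition (5) is deterministic, and the next result verifies it.

**Theorem 4.2.** *Let Assumptions 1–3 hold.*

*(i) If $\chi(x)=\{1-\phi(x)\}/x$ has bounded variation on $(0,1]$ and $m/\sqrt n\to\infty$, then $\theta_n=\lambda_p$ is a centering. Hence*
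$$
\sqrt n(\hat\lambda_p^*-\lambda_p)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2). \tag{6}
$$

*(ii) If $J=0$, or if $\phi$ is absolutely continuous on $\mathbb R$, then for every bandwidth there is a centering of the form $\theta_n=\lambda_p-G_n(\lambda_p)/\{f_0+o(1)\}$. Hence (6) holds if and only if $\sqrt n\,G_n(\lambda_p)\to0$.*

Both parts apply to the Bartlett, Parzen and Tukey–Hanning windows. Part (i) also applies to the truncated window.

Consider testing $H:Y_t=X_t$, for a specified noise process, against the presence of sinusoids. Let $\lambda_p^0$ and $\sigma_0>0$ be the values of $\lambda_p$ and $\sigma$ under $H$, and let $z_{1-\alpha/2}$ be the standard normal quantile. The following is immediate.

**Corollary 4.3.** *Suppose (6) holds under $H$. The test that rejects when $\sqrt n|\hat\lambda_p^*-\lambda_p^0|>\sigma_0z_{1-\alpha/2}$ has asymptotic level $\alpha$. Its power tends to one at every alternative that satisfies Assumptions 1–3 and has $\lambda_p\ne\lambda_p^0$.*

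## 5 Examples

These examples show why the statements in [12] must be corrected. We take $p=3/4$ and, as in the simulations of [12], the Bartlett window $\phi(x)=(1-|x|)_+$.

### 5.1 The variance

For standard Gaussian white noise, $\lambda_p=\pi/2$. The variance printed in Theorem 4.2 of [12] reduces to
$$
\pi p^2\int_{-\pi}^{\pi}\phi^2+2\pi(1-4p)\int_{-\pi}^{\lambda_p}\phi^2=-\frac{55\pi}{24}<0 .
$$
Adding a weak sinusoid at frequency $2$, outside the support of $\phi$, leaves this number unchanged. For white noise $|\psi_p|=1/4$, so both estimators are in fact asymptotically normal with variance $\pi^2/2$.

### 5.2 The bias

Let $J=0$ and $X_t=e_t+0.9e_{t-1}$, with independent standard normal $e_t$. Then $0<\lambda_p<\pi$ and
$$
G_n(\lambda_p)=-\{1-v_n(1)\}\frac{0.9\sin\lambda_p}{\pi}\sim-\frac{0.9\sin\lambda_p}{\pi m}.
$$
By Theorem 4.2(ii), (6) holds exactly when $m/\sqrt n\to\infty$. For $m=\lfloor n^{1/3}\rfloor$, which [12] allows, $\sqrt n(\hat\lambda_p^*-\lambda_p)\xrightarrow{\mathcal P}+\infty$.

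Continuity of the window at $0$ cannot be dropped either. The window $\phi=\mathbf 1_{\{0\}}$, also allowed in [12], gives $\hat\lambda_p^*=\pi/2$ for all nonzero data.

## 6 Proofs of Theorems

We treat the phases as constants. No limit depends on them, so random phases are covered by conditioning and bounded convergence.

We use two general facts about random variables with moments of all orders.

* **Product formula** ([9]; [2, Theorem 2.3.2]). If $V_1,\dots,V_r$ are products of random variables, then $\operatorname{cum}(V_1,\dots,V_r)=\sum\prod_B\operatorname{cum}(B)$. The sum runs over those partitions of all the factors into blocks $B$ that connect $V_1,\dots,V_r$, where two products are adjacent if some block meets both.
* **Method of moments** ([1, Theorem 30.2]). If $EZ_n=0$, $\operatorname{Var}Z_n\to v$, and each cumulant of order $r\ge3$ tends to $0$, then $Z_n\xrightarrow{\mathcal L}\mathcal N(0,v)$.

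Summing geometric series gives, uniformly in $s\in\mathbb Z$ and in intervals of integers $T$,
$$
\sum_{t\in T}\mu_{jt}=O(1),\qquad
\sum_{t\in T}\mu_{it}\mu_{j,t+s}=\tfrac12\mathbf 1(i=j)\,|T|\,R_j^2\cos s\nu_j+O(1). \tag{7}
$$
The fluctuations of $S_n'$ come from the centered variables
$$
\xi_n(h)=n^{-1/2}\sum_{t=1}^{n-h}\{X_tX_{t+h}-R_X(h)\},\qquad
\eta_{nj}=2n^{-1/2}\sum_{t=1}^n\mu_{jt}X_t .
$$

**Lemma 6.1.** *Let Assumptions 1 and 2 hold.*

*(i) $E\eta_{nj}^2\le K$, and $E\{\sum_hb_h\xi_n(h)\}^2\le K\sum_hb_h^2$ for all real $b_h$.*

*(ii) If $|b_{nh}|\le K/(1+h)$ and $b_{nh}\to a_h(\lambda_p)$ for each $h$, then*
$$
Z_n:=\sum_hb_{nh}\xi_n(h)+\sum_j\psi_p(\nu_j)\eta_{nj}\xrightarrow{\mathcal L}\mathcal N(0,f_0^2\sigma^2).
$$

*Proof.* (i) The first bound follows from the summability of $R_X$. For the second, put
$$
\begin{aligned}
\gamma(h,k,s)&=\operatorname{Cov}(X_0X_h,X_sX_{s+k})\\
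&=R_X(s)R_X(s+k-h)+R_X(s+k)R_X(s-h)+\operatorname{cum}_X(h,s,s+k).
\end{aligned}
$$
Then $\operatorname{Cov}(\xi_n(h),\xi_n(k))=\sum_{s\in\mathbb Z}c_n(h,k,s)\gamma(h,k,s)$, where $0\le c_n\le1$ and $c_n\to1$ pointwise. By Assumption 1, the symmetric matrix $\Gamma_{hk}=\sum_s|\gamma(h,k,s)|$ has bounded row sums. Since $2|b_hb_k|\le b_h^2+b_k^2$,
$$
\sum_{h,k}|b_hb_k|\,\Gamma_{hk}\le K\sum_hb_h^2. \tag{8}
$$
This proves (i).

(ii) *Variance.* By Parseval's identity and Fourier inversion,
$$
\sum_s\gamma(h,k,s)=4\pi\int_\Lambda f_X^2\cos h\omega\cos k\omega\,d\omega
+2\pi\iint_{\Lambda^2}\cos h\omega_1\cos k\omega_2\,Q_X(\omega_1,\omega_2,-\omega_2)\,d\omega_1d\omega_2 .
$$
By (8) and dominated convergence, the variance of $\sum_hb_{nh}\xi_n(h)$ tends to $\sum_{h,k,s}a_h(\lambda_p)a_k(\lambda_p)\gamma(h,k,s)$. This equals $\tau^2$ by the bounded convergence in (4). Next, (7) gives
$$
\operatorname{Cov}(\eta_{ni},\eta_{nj})\to2\cdot\mathbf 1(i=j)R_j^2\sum_sR_X(s)\cos s\nu_j=4\pi\,\mathbf 1(i=j)R_j^2f_X(\nu_j)
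$$
and
$$
\sum_h|\operatorname{Cov}(\xi_n(h),\eta_{nj})|\le\frac Kn\sum_{h,s}|\operatorname{cum}_X(h,s)|\to0 .
$$
Hence $\operatorname{Var}Z_n\to f_0^2\sigma^2$.

*Higher cumulants.* Let each $V_i(t)$ be either $X_t$ or $X_tX_{t+h_i}$. We claim that, uniformly in the lags $h_i$,
$$
\sum_{t_1,\dots,t_r=1}^n\bigl|\operatorname{cum}(V_1(t_1),\dots,V_r(t_r))\bigr|\le K_rn. \tag{9}
$$
Take one connecting partition in the product formula. It contributes zero if it has a singleton block. Otherwise, order its blocks so that the first meets $V_1$ and each later block meets a product already met.

Fix $t_1$ and go through the blocks from last to first. At each block, sum over its indices $t_i$, $i\ne1$, that occur in no earlier block. One argument of that block's cumulant stays fixed during this summation. The sum is therefore at most $\sum_s|\operatorname{cum}_X(s)|$, taken at the order of the block. Finally, summing over $t_1$ and over the finitely many partitions gives (9).

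Up to an additive constant, $Z_n$ is a linear combination of sums $n^{-1/2}\sum_{t=1}^nc_tV(t)$ with $|c_t|\le1$. The absolute values of its coefficients add up to $O(\log n)$, since only $h<n$ contributes. By multilinearity and (9), its $r$th cumulant is $O(n^{1-r/2}\log^rn)$. This tends to $0$ for $r\ge3$. ∎

**Proof of Theorems 3.1 and 4.1.** Let $\hat\lambda$ denote either estimator. In both cases the weights are bounded and $w_n(h)\to1$ for each $h$. In Theorem 3.1, $|1-v_n(h)|\le h/n$, so $|G_n-G|\le n^{-1}\sum_h|R_X(h)|$. Thus $\theta_n=\lambda_p$ is a centering there, and the two theorems can be proved together.

*Step 1: expansion.* For $0\le h<n$,
$$
\sqrt n\,C_n(h)=\Bigl(1-\frac hn\Bigr)\Bigl\{\sqrt n\,R_Y(h)+\sum_j\eta_{nj}\cos h\nu_j\Bigr\}+\xi_n(h)+\epsilon_n(h), \tag{10}
$$
where $E|\epsilon_n(h)|\le K\sqrt{(1+h)/n}$, and $\epsilon_n=0$ if $J=0$.

To see this, expand $Y_tY_{t+h}$. Products of two sinusoids are handled by (7). The mixed terms are
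$$
\sum_{t=1}^{n-h}X_t\mu_{j,t+h}+\sum_{t=h+1}^nX_t\mu_{j,t-h}.
$$
Extending both sums to $1\le t\le n$ adds a centered variable of variance at most $Kh$. The extended sums add up to $\sqrt n\,\eta_{nj}\cos h\nu_j$, because $\mu_{j,t+h}+\mu_{j,t-h}=2\mu_{jt}\cos h\nu_j$. Inserting the factor $1-h/n$ in front of $\eta_{nj}$ costs at most $Kh/n$ in mean. This proves (10).

Substituting (10) in (2) gives
$$
\sqrt n\,S_n'(\theta)=\sqrt n\,G_n(\theta)+\sum_j\psi_n(\theta,\nu_j)\eta_{nj}+\sum_hw_n(h)a_h(\theta)\xi_n(h)+r_n(\theta). \tag{11}
$$
In Theorem 3.1, $r_n=0$. In Theorem 4.1, (3) gives
$$
E\sup_\theta|r_n(\theta)|\le Kn^{-1/2}\sum_{h\le m}(1+h)^{-1/2}\le K\sqrt{m/n}\to0 .
$$

*Step 2: consistency.* By (10) and Lemma 6.1(i), $E|w_n(h)C_n(h)-R_Y(h)|$ is uniformly bounded and tends to $0$ for each $h$. By (2) and (3),
$$
E\sup_{\theta\in\Lambda}\Bigl|S_n(\theta)-S_n(0)-\int_0^\theta G\Bigr|
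\le K\sum_h\frac{E|w_n(h)C_n(h)-R_Y(h)|}{(1+h)^2}\to0 .
$$
The function $G$ is negative to the left of $\lambda_p$ and positive to the right. So $\lambda_p$ is the only minimizer of the continuous function $\int_0^\theta G$ on $\Lambda$, and $\hat\lambda\xrightarrow{\mathcal P}\lambda_p$. Choose $\delta_n\to0$ so slowly that $\sqrt n\,\delta_n\to\infty$ and $P(|\hat\lambda-\theta_n|\le\delta_n)\to1$.

*Step 3: quadratic approximation.* Define $Z_n$ as in Lemma 6.1(ii), with $b_{nh}=w_n(h)a_h(\theta_n)$, and put
$$
\Delta_n(u)=\sum_hw_n(h)\{a_h(\theta_n+u)-a_h(\theta_n)\}\xi_n(h).
$$
Since (5) holds along every null sequence, it holds uniformly for $|u|\le\delta_n$. Uniformly in this range, (11) therefore reads
$$
\sqrt n\,S_n'(\theta_n+u)=f_0\sqrt n\,u+Z_n+\Delta_n(u)+o_P(1)(1+\sqrt n|u|). \tag{12}
$$
Lemma 6.1(i) and (3) give $E|\Delta_n(u)|\le K|u|^{1/2}$, and so
$$
E\int_{-\delta_n}^{\delta_n}\frac{|\Delta_n(u)|}{|u|}\,du\le K\delta_n^{1/2}\to0 .
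$$
Integrate (12) from $0$ to $x/\sqrt n$, multiply by $\sqrt n$, and apply (1). For all $|x|\le\sqrt n\,\delta_n$ we obtain
$$
\Bigl|n\{S_n(\theta_n+x/\sqrt n)-S_n(\theta_n)\}-\tfrac12f_0x^2-Z_nx\Bigr|\le\zeta_n(1+x^2), \tag{13}
$$
where $\zeta_n\xrightarrow{\mathcal P}0$ does not depend on $x$.

*Step 4: completing the square.* Let $x_n=\sqrt n(\hat\lambda-\theta_n)$ and $y_n=-Z_n/f_0=O_P(1)$. With probability tending to one, (13) applies at both points. Since $S_n(\hat\lambda)\le S_n(\theta_n+y_n/\sqrt n)$, it gives
$$
\tfrac12f_0(x_n-y_n)^2\le\zeta_n(2+x_n^2+y_n^2)\le2\zeta_n(x_n-y_n)^2+\zeta_n(2+3y_n^2).
$$
Thus $x_n-y_n\xrightarrow{\mathcal P}0$, and Lemma 6.1(ii) finishes the proof. ∎

It remains to compute the bias.

**Proof of Theorem 4.2.** Let $U\subset(-\pi,\pi)$ be a closed interval around $\lambda_p$ that contains none of the points $\pm\nu_j$. On $U$ we have $\psi(\theta,\nu_j)=\psi_p(\nu_j)$. The partial sums of $\sum_h\sin h\theta\cos h\nu_j$, and hence those of $\sum_hR_Y(h)\sin h\theta$, are uniformly bounded on $U$.

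(i) Both $\chi$ and $\phi$ have bounded variation on $(0,\infty)$ and vanish at infinity. Therefore the sequence
$$
\frac{1-v_n(h)}h=\frac{\chi(h/m)}m+\frac{\phi(h/m)}n\qquad(h\ge1)
$$
vanishes at infinity and has total variation $O(1/m)$. Summation by parts shows that $G_n-G$ and $\psi_n(\cdot,\nu_j)-\psi_p(\nu_j)$ are $O(1/m)=o(n^{-1/2})$ uniformly on $U$. This gives (5) with $\theta_n=\lambda_p$.

(ii) Suppose first that $\phi$ is absolutely continuous. Then $v_n(|h|)=\Phi_n(h/m)$, where $\Phi_n(y)=(1-m|y|/n)\phi(y)$ and $\Phi_n'\to\phi'$ in $L^1(\mathbb R)$. In particular, $v_n$ has uniformly bounded variation. Since $v_n(h)\to1$, summation by parts in the convergent series (4) gives $\psi_n(\lambda_p,\nu_j)\to\psi_p(\nu_j)$.

Let $W_n(x)=\sum_{h\in\mathbb Z}v_n(|h|)e^{ihx}$. Taking second differences of its coefficients, and using the continuity of translation in $L^1$, we get
$$
|1-e^{ix}|^2\,|W_n(x)|\le\int_{\mathbb R}|\Phi_n'(y+1/m)-\Phi_n'(y)|\,dy\to0 .
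$$
Hence $\partial_\theta\psi_n(\theta,\nu_j)=\{W_n(\theta-\nu_j)+W_n(\theta+\nu_j)\}/(4\pi)\to0$ uniformly on $U$. The second half of (5) follows for any $\theta_n\to\lambda_p$. When $J=0$, none of this is needed.

In either case, write
$$
G_n(\theta)=\sum_hv_n(h)a_h(\theta)R_X(h)+\tfrac12\sum_jR_j^2\,\psi_n(\theta,\nu_j).
$$
The first sum and its derivative converge uniformly, because $R_X$ is summable. Thus $G_n(\lambda_p)\to0$, and $G_n'\to f_X$ uniformly on $U$. Since $f_0>0$, the function $G_n$ has a zero $\theta_n\to\lambda_p$ for large $n$. The mean value theorem gives both the first half of (5) and $\theta_n-\lambda_p=-G_n(\lambda_p)/\{f_0+o(1)\}$. By Theorem 4.1, (6) holds exactly when $\sqrt n(\theta_n-\lambda_p)\to0$. ∎

**Remark 6.2.** If the smoothed estimator uses the divisor $n-h$ in the sample autocovariance, take $w_n(h)=\phi(h/m)\,n/(n-h)$, so that $v_n(h)=\phi(h/m)$. The proof of Theorem 4.1 is unchanged. In the proof of Theorem 4.2, the term $\phi(h/m)/n$ disappears and $\Phi_n=\phi$.
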